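# Exact semidefinite formulations for minimizing a ratio of quadratic functions over an ellipsoid: the worst-case block size is of order $\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract** Beck and Teboulle expressed the minimum of a ratio of two quadratic functions of $n$ variables over an ellipsoid as a semidefinite program with one block of order $n+1$. We determine, up to a constant factor, how small the blocks can be made in the worst case. A formulation may have any finite number of blocks and variables, and may depend arbitrarily on the ellipsoid, the denominator and the Hessian of the numerator. It must be exact for all values of the other coefficients of the numerator, which enter it affinely. Under the definiteness assumption of Beck and Teboulle, blocks of order at most $8\sqrt n$ always suffice. Conversely, for every $n$ there is a regularized total least squares model for which every such formulation has a block of order at least $\sqrt n/1300$.

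**Keywords** Quadratic fractional programming · Hidden convexity · Semidefinite extension degree · Regularized total least squares · Matrix pencils

**Mathematics Subject Classification** 90C22 · 90C32 · 15A22 · 14H60

## 1 Introduction

When a nonconvex problem has an exact convex reformulation, it is natural to ask how simple that reformulation can be. For semidefinite programs, a basic measure is the order of the largest block. Order one gives linear programming, and order two gives second-order cone programming. Each further increase adds expressive power, however many blocks and auxiliary variables are allowed [1,9].

We study this question for the problem

$$\text{(RQ)}\qquad \inf\left\{\frac{f_1(x)}{f_2(x)}:\ \|Lx\|^2\le\rho,\ x\in\mathbb R^n\right\},$$

where $f_1,f_2$ are quadratic functions that need not be convex. Beck and Teboulle [2] obtained an exact formulation of (RQ) with a linear matrix inequality (LMI) of order $n+1$. Their leading application is regularized total least squares (RTLS), where $f_1(x)=\|Ax-y\|^2$ and $f_2(x)=\|x\|^2+1$.

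### 1.1 Motivation

For $f_2\equiv1$, problem (RQ) is a generalized trust region subproblem, and the large LMI is unnecessary. One simultaneous diagonalization of the two Hessians gives a second-order cone program that is valid for every linear term of the objective. This approach goes back to Ben-Tal and Teboulle [5] and was developed in [3,14]. Wang and Kılınç-Karzan [23] extended it to semidefinite relaxations whose set of convex Lagrange multipliers is polyhedral.

A ratio introduces a third Hessian, and three matrices usually cannot be diagonalized together. Later work on (RQ) has weakened the assumptions of [2], see [18], and has recovered exactness from general convexification results [12]. These formulations still use blocks whose order is linear in $n$.

Two extreme versions of the question are understood.

- If the Hessian of $f_1$ also enters the formulation as affine data, then the represented set has the $n\times n$ semidefinite cone as a slice. Blocks of order at least $n$ are then necessary, by the neighborliness obstruction of Averkov [1]; see also [9,19].
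- If all data are fixed, then the feasible set of the program in [2] is planar. Blocks of order two then suffice, by a theorem of Scheiderer [20]; see [21] for smooth sets in higher dimension.

The version that corresponds to the trust region results lies between these. The Hessians may be preprocessed freely, and the resulting formulation has to serve all linear terms. In RTLS, this means that the design and regularization matrices are fixed while the observation $y$ varies. For this version we know of no published lower bound that grows with $n$, and of no sublinear upper bound.

### 1.2 Main contributions

Section 2 defines the least block size of a model and relates it to decompositions of positive semidefinite matrices. Let $\mathrm{bs}_n$ be the largest value of this quantity over all models in $n$ variables that satisfy the definiteness assumption of [2]. We prove

$$\frac{\sqrt n}{1300}\ \le\ \mathrm{bs}_n\ \le\ 8\sqrt n .$$

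The upper bound is proved in Sect. 3. It covers degenerate ellipsoids and needs no assumption on eigenvalue multiplicities or on attainment of the infimum. The lower bound is proved in Sect. 4, for RTLS models with a nonsingular matrix $L$. Thus the block of [2] can always be broken into much smaller ones when $n$ is large, but no fixed order suffices for all models.

These results concern expressive power. The number of blocks in the upper bound is finite but depends on the model, and we do not bound it. The lower bound is a worst-case statement: for generic data with square $L$, order three suffices (Remark 2). The constants have not been optimized.

### 1.3 Notation

We write $A\succeq0$ ($A\succ0$) if $A$ is positive semidefinite (definite), and $A^*$ for the conjugate transpose. The ring of germs of real analytic functions at $t=0$ is $\mathcal R$, and $\operatorname{ord}$ is the order of vanishing at $0$. The space of polynomials in $(t,y)$ of total degree at most $j$ is $\mathcal P_j$. Its coefficients are real, except in Sect. 4, where they are complex.

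For a divisor $D$ on a smooth projective curve, $\mathcal L(D)$ is its Riemann–Roch space, $h^0(D)=\dim\mathcal L(D)$, and $h^1(D)$ is its index of speciality. For background on curves see [11].

We use two further standard facts.

- Rellich's theorem [15]: the eigenvalues and orthonormal eigenvectors of a real symmetric or Hermitian pencil $H_0+tH_1$ can be chosen analytically in the real parameter $t$.
- Semialgebraic choice and stratification [6]: a semialgebraic family of nonempty sets has a semialgebraic selection, and the domain of a semialgebraic map splits into finitely many semialgebraic manifolds on which the map is smooth.

## 2 Exact formulations and their block size

### 2.1 Problem formulation and basic properties

Let

$$f_1(x)=x^TA_1x+2b^Tx+c,\qquad f_2(x)=x^TA_2x+2b_2^Tx+c_2,$$

with $A_1,A_2$ symmetric. Let $L$ be a nonzero matrix of full row rank, and let $\rho>0$. We call $\mathcal M=(A_1,f_2,L,\rho)$ a *model*, and denote the optimal value of (RQ) by $f^*(b,c)$. An *RTLS model* has $A_1\succ0$ and $f_2(x)=\|x\|^2+1$. All models are required to satisfy the following condition from [2], which is automatic for RTLS models.

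**Assumption 1** For some $\eta\ge0$,

$$\begin{pmatrix}A_2+\eta L^TL&b_2\\ b_2^T&c_2-\eta\rho\end{pmatrix}\succ0 .$$

Then $f_2$ is positive on the feasible set and $f^*$ is finite [2, Proposition 1 and Lemma 1]. By the S-lemma [4], $\alpha\le f^*(b,c)$ if and only if there is $\beta\ge0$ with

$$\begin{pmatrix}A_1-\alpha A_2+\beta L^TL& b-\alpha b_2\\ (b-\alpha b_2)^T& c-\alpha c_2-\beta\rho\end{pmatrix}\succeq0. \tag{2.1}$$

The formulation of [2] maximizes $\alpha$ subject to (2.1) and $\beta\ge0$.

**Definition 1** A *formulation of $\mathcal M$ of block size $d$* is a finite family of affine maps $\mathcal A_i(b,c,\alpha,w)$, with values in the real symmetric matrices of order at most $d$, such that

$$f^*(b,c)=\max_{\alpha,w}\{\alpha:\ \mathcal A_i(b,c,\alpha,w)\succeq0\text{ for all }i\}\qquad\text{for all }(b,c).$$

Here $w$ is any finite vector of auxiliary variables. The least such $d\ge1$ is denoted by $\mathrm{bs}(\mathcal M)$.

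In the terminology of [1,20], $\mathrm{bs}(\mathcal M)$ is the semidefinite extension degree of the hypograph of $f^*$.

### 2.2 Block size and matrix decompositions

The next notion is a coordinate-free version of factor width [7].

**Definition 2** A set of positive semidefinite matrices has *width at most $\kappa$* if there are finitely many subspaces $W_i$ of dimension at most $\kappa$ such that every member of the set is a finite sum of matrices $aa^T$ with $a\in\bigcup_iW_i$.

A single matrix has width at most one. A bound on the width is preserved by congruence, by finite unions and by taking conic hulls.

**Lemma 1** *If the positive semidefinite matrices in $\operatorname{span}\{A_1,A_2,L^TL\}$ have width at most $\kappa$, then $\mathrm{bs}(\mathcal M)\le\kappa+1$.*

*Proof* Let the columns of $U_i$ be a basis of $W_i$. Write the matrix in (2.1) as $\begin{pmatrix}B&u\\u^T&\gamma\end{pmatrix}$. We claim that it is positive semidefinite if and only if the system

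$$B=\sum_iU_iX_iU_i^T,\quad u=\sum_iU_iu_i,\quad \gamma\ge\sum_i\gamma_i,\quad \begin{pmatrix}X_i&u_i\\u_i^T&\gamma_i\end{pmatrix}\succeq0$$

has a solution. Sufficiency is clear. For necessity, there is $z$ with $u=Bz$ and $\gamma\ge z^TBz$. The hypothesis supplies $X_i\succeq0$, and we take $u_i=X_iU_i^Tz$ and $\gamma_i=z^TU_iX_iU_i^Tz$. Linear equations and inequalities are expressed by blocks of order one. □

A converse holds on tangent hyperplanes of $\Sigma=\{x:\|Lx\|^2=\rho\}$. Its proof combines the factorization method of [10] with semialgebraic choice, as in [20].

**Lemma 2** *Suppose that $\mathcal M$ has a formulation of block size $d$. For every $x_0$ in a dense open subset of $\Sigma$ there are finitely many subspaces $W_i$ of dimension at most $d-1$ with the following property. Whenever $\beta\ge0$ and $B=A_1-\alpha A_2+\beta L^TL\succeq0$, there are finitely many $a_l\in\bigcup_iW_i$ such that*

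$$h^TBh=\sum_l(a_l^Th)^2\qquad\text{for all }h\text{ with }x_0^TL^TLh=0. \tag{2.2}$$

*Proof* Let $S$ be the solution set of the LMIs in the variables $(b,c,\alpha,w)$. Restrict the maps $\mathcal A_i$ to the affine hull of $S$, and compress each of them to its range at a relative interior point of $S$. The resulting system defines $S$ and is strictly feasible. Add the constant block $1$.

For $x\in\Sigma$, the expression $f_1(x)-\alpha f_2(x)$ is affine in $(b,c,\alpha)$ and nonnegative on $S$. Conic duality gives vectors $p_{ij}(x)$, $j\le d$, such that

$$f_1(x)-\alpha f_2(x)=\sum_{i,j}p_{ij}(x)^T\mathcal A_i(b,c,\alpha,w)\,p_{ij}(x)\quad\text{on }S. \tag{2.3}$$

Choose these vectors semialgebraically in $x$. On a dense open subset of $\Sigma$, each $p_{ij}$ is smooth and is locally either identically zero or nowhere zero. Fix $x_0$ in this subset.

Given $\alpha$ and $\beta$ as in the statement, define $(b,c)$ by the identity

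$$f_1(x)-\alpha f_2(x)+\beta(\|Lx\|^2-\rho)=(x-x_0)^TB(x-x_0). \tag{2.4}$$

Then $f^*(b,c)=\alpha$, so $(b,c,\alpha,w)\in S$ for some $w$. Decompose each $\mathcal A_i(b,c,\alpha,w)$ into terms $qq^T$. By (2.3), the restriction of $(x-x_0)^TB(x-x_0)$ to $\Sigma$ is a sum of squares $(q^Tp_{ij}(x))^2$.

Each square vanishes at $x_0$. Comparing second-order terms gives (2.2) with the functionals $h\mapsto q^TDp_{ij}(x_0)h$, where $q\perp p_{ij}(x_0)$. For fixed $i,j$, these functionals form a space of dimension at most $d-1$ that does not depend on $\alpha$ or $\beta$. □

## 3 Blocks of order $8\sqrt n$ suffice

By Lemma 1, we need to decompose the matrices $H(t)-\lambda_{\min}(H(t))I$ of a symmetric pencil, using vectors from finitely many small subspaces. The difficulty arises where many eigenvalues meet to high order. We show that a large cluster restricts the algebraic complexity of its eigenvalues, and then use this restriction to construct the subspaces.

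### 3.1 Clusters of eigenvalues

**Lemma 3** *Let $\mu_1,\dots,\mu_n\in\mathcal R$ be the eigenvalues of a real symmetric pencil $H(t)=H_0+tH_1$ of order $n$. Suppose that $\mu_1\equiv\dots\equiv\mu_k \pmod{t^m}$, where $m\ge1$, and put $\nu=n/k$. Then there are an index $l\le k$ and a real subspace $G\subset\mathcal R$ such that*

$$\mathcal R=G\oplus t^m\mathcal R,\qquad \dim(G+tG+\mu_lG)\le m+8\nu-2 .$$

*Proof* Factor $\det(yI-H(t))$ over $\mathbb C$ into irreducible polynomials that are monic in $y$. The factors have the form $\prod_{i\in J}(y-\mu_i(t))$, where the sets $J$ partition $\{1,\dots,n\}$. In particular, each factor is real and has total degree $|J|$.

By averaging, some factor $F$ has degree $e=|J|\le\nu k'$, where $k'=|J\cap\{1,\dots,k\}|$. Choose $l\in J$ with $l\le k$.

*Case 1: $e\le2\nu$.* Consider the normalization of the projective curve $F=0$. Let $o$ be its point corresponding to the branch $\mu_l$ at $t=0$. The function $t$ is a local coordinate there. The poles of $t$ and $y$ are bounded by the divisor at infinity $E$, which has degree $e$.

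Start with the divisor $-mo$, for which $h^0=0$. As long as $h^1>0$, adding a point outside a finite set lowers $h^1$ by one. By Riemann–Roch, it leaves $h^0$ unchanged. We may use real points of the branch other than $o$. This gives a real effective divisor $D$, not containing $o$, with

$$h^0(D-mo)=h^1(D-mo)=0.$$

Hence $h^0(D)=m$ and $h^0(D+E)=m+e$.

Let $G$ consist of the germs at $o$ of the real functions in $\mathcal L(D)$. It has dimension $m$ and meets $t^m\mathcal R$ only in zero. Moreover, $G+tG+\mu_lG$ consists of germs of real functions in $\mathcal L(D+E)$. Since $e\le2\nu\le8\nu-2$, the assertion follows.

*Case 2: $e>2\nu$.* For a polynomial $\varphi(t,y)$, write $\operatorname{ord}\varphi$ for the order of $\varphi(t,\mu_l(t))$. If $\varphi\ne0$ and $\deg\varphi<e$, the resultant $\prod_{i\in J}\varphi(t,\mu_i(t))$ is a nonzero polynomial of degree at most $e\deg\varphi$. At least $k'$ of its factors have order at least $\min\{\operatorname{ord}\varphi,m\}$. Therefore

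$$\min\{\operatorname{ord}\varphi,m\}\le\nu\deg\varphi\qquad(\varphi\ne0,\ \deg\varphi<e). \tag{3.1}$$

Lemma A in the Appendix deduces from (3.1) that $\mathcal P_q$ maps onto $\mathcal R/t^m\mathcal R$ for $q=\lfloor4\nu\rfloor-2$.

Take the standard monomials of the ideal $\{\varphi:\operatorname{ord}\varphi\ge m\}$ with respect to a graded monomial order. They have degree at most $q$, they are closed under division, and their germs span a complement $G$ of $t^m\mathcal R$. Multiplication by $t$ creates at most one new monomial for each power of $y$, and symmetrically for multiplication by $y$. Thus

$$\dim(G+tG+\mu_lG)\le m+2(q+1)\le m+8\nu-2. \qquad\square$$

### 3.2 Construction of the formulation

**Theorem 1** *Consider a space of real symmetric matrices of order $n$ that has dimension at most three and contains a positive definite matrix. Its positive semidefinite members have width at most $8\sqrt n-1$. Consequently, every model satisfying Assumption 1 has $\mathrm{bs}(\mathcal M)\le8\sqrt n$.*

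*Proof* The second assertion follows from the first and Lemma 1, because $A_2+\eta L^TL\succ0$. The first is trivial for $n<16$. So let $n\ge16$, and put $k=\lceil4\sqrt n\rceil\le n$ and $\nu=n/k$.

After a congruence, the space is spanned by $I,B_0,B_1$. Each positive semidefinite member is a nonnegative combination of $I$ and a matrix $B-\lambda_{\min}(B)I$, where $B=\sigma_0B_0+\sigma_1B_1$ and $|\sigma_0|+|\sigma_1|=1$. By compactness, it is enough to bound the width of

$$\{H(t)-\lambda_{\min}(H(t))I:\ 0<t<\varepsilon\}$$

for an arbitrary symmetric pencil $H$ and some $\varepsilon>0$ depending on $H$.

Choose analytic eigenvalues and orthonormal eigenvectors $\mu_i,v_i$, with $\mu_1\le\dots\le\mu_n$ for small $t>0$. Set

$$\gamma_i=\mu_i-\mu_1,\quad m_i=\operatorname{ord}\gamma_i,\quad S=\{i:m_i<\infty\},\quad W_0=\operatorname{span}\{v_1(0),\dots,v_k(0)\}.$$

For each $j\in S$ we construct a vector $\tilde a_j(t)$ that stays in a fixed subspace $W_j$ of dimension at most $8\nu-1$ and satisfies

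$$v_i^T\tilde a_j=\delta_{ij}\sqrt{\gamma_j}+o\big(\sqrt{\gamma_{\max\{i,k\}}}\big)\qquad(t\downarrow0,\ i=1,\dots,n). \tag{3.2}$$

An error term $o(0)$ is understood to vanish identically.

If $m_j\ge m_k$, take $\tilde a_j=\sqrt{\gamma_j}\,v_j(0)$. The errors are $O(t\sqrt{\gamma_j})$, and $\gamma_j=O(\gamma_k)$, so (3.2) holds.

If $m_j<m_k$, apply Lemma 3 with $m=m_j+1$. Choose $u\in G^n$ with $u\equiv v_j\pmod{t^m}$, and put

$$r=(H-\mu_lI)u,\qquad \tilde a_j=r/\sqrt{\gamma_j}.$$

Since $r\equiv\gamma_jv_j\pmod{t^m}$, the entries of $r$ belong to $(G+tG+\mu_lG)\cap t^{m-1}\mathcal R$. This space has dimension at most $(m+8\nu-2)-(m-1)=8\nu-1$. Expanding the entries in a basis shows that $r(t)$ stays in a fixed subspace of at most that dimension.

To check (3.2), use $v_i^Tr=(\gamma_i-\gamma_l)\,v_i^Tu$. For $i=j$ this equals $\gamma_j(1+O(t))$, and $j>k$. For $i\ne j$ it is $O(\gamma_{\max\{i,k\}}\,t^{m_j+1})$. Division by $\sqrt{\gamma_j}$ gives (3.2).

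Next we remove the errors for $i\le k$. The matrix $(v_i(t)^Tv_{i'}(0))_{i,i'\le k}$ tends to the identity. Hence these errors can be cancelled by adding to $\tilde a_j$ a vector of $W_0$ of norm $o(\sqrt{\gamma_k})$. The corrected vector $a_j\in W_0+W_j$ satisfies

$$v_i^Ta_j=\delta_{ij}\sqrt{\gamma_j}+o(\sqrt{\gamma_i})\qquad\text{for every }i.$$

Let $V$ and $U$ have the columns $\sqrt{\gamma_j}\,v_j$ and $a_j$, respectively, for $j\in S$. Then $U=VK$ with $K(t)\to I$, and

$$H-\mu_1I=VV^T=U(K^TK)^{-1}U^T.$$

For small $t$, the middle factor is diagonally dominant with positive diagonal. So $H-\mu_1I$ is a nonnegative combination of the matrices $a_ja_j^T$ and $(a_i\pm a_j)(a_i\pm a_j)^T$. All these vectors lie in the fixed subspaces $W_0+W_i+W_j$, whose dimensions are at most

$$k+\frac{16n}{k}-2\le8\sqrt n-1. \qquad\square$$

**Remark 1** The proof of Lemma 1 uses only the structure of the leading block in (2.1). Hence blocks of order $8\sqrt n$ also suffice for the Lagrangian dual of any quadratically constrained quadratic program whose Hessians span a space as in Theorem 1. Quadratic minimization over two nondegenerate ellipsoids is an example.

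**Remark 2** Suppose that every nonzero positive semidefinite member of the space has corank at most $\kappa$. Then the width is at most $\kappa+1$.

Indeed, near a member with kernel $W_0$, partition the matrices according to $W_0\oplus W_0^\perp$. The block $B_{22}$ is close to a positive definite matrix, so it is a nonnegative combination of finitely many fixed matrices $u_iu_i^T$. Then $B$ is the sum of its Schur complement, supported on $W_0$, and of the same combination of the matrices $a_ia_i^T$, where

$$a_i=u_i+B_{12}B_{22}^{-1}u_i\in W_0+\mathbb Ru_i.$$

Compactness completes the argument.

Symmetric matrices of corank at least two form a cone of codimension three. For generic $A_1,A_2$ and generic square $L$, we may therefore take $\kappa=1$, and $\mathrm{bs}(\mathcal M)\le3$.

## 4 A matching lower bound

We construct a pencil whose smallest eigenvalue has multiplicity of order $\sqrt n$ and is touched, to order proportional to $n$, by one further eigenvalue. A decomposition as in Lemma 2 must reproduce the small gap between the two. We show that vectors from subspaces of dimension much smaller than $\sqrt n$ cannot do so. We work with Hermitian pencils and return to real matrices in Sect. 4.3.

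### 4.1 A family of pencils with prescribed eigenvalues

Fix an integer $p\ge1$, and put $e=12p$ and $n_0=e(e+1)$.

Consider real polynomials $F(t,y)$ of total degree $e$ in which $y^e$ has coefficient one. Call $F$ *strictly hyperbolic* if its homogenization $F^h(t_0,t_1,y)$ has $e$ distinct real roots $y$ for every real $(t_0,t_1)\ne0$. This is an open condition. We use the following case of the Helton–Vinnikov theorem.

**Proposition 1** ([13,17]) *Every strictly hyperbolic $F$ equals $\det(yI-B_0-tB_1)$ for some real symmetric matrices $B_0,B_1$ of order $e$.*

By perturbing $\prod_{l=1}^{e/2}(y^2-l(1+t^2))$, choose a strictly hyperbolic $F$ whose complex projective curve $C$ is smooth, and hence irreducible. Let $\mu(t)$ be the smallest root of $F(t,\cdot)$, and let $o=(0,\mu(0))\in C$.

By linear algebra, there is a nonzero real polynomial $g$ of degree at most $5p$ with

$$N:=\operatorname{ord}g(t,\mu(t))\ge\frac{5p(5p+3)}2>pe. \tag{4.1}$$

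The order $N$ is finite because $5p<e$.

Choose distinct points $\tau_1,\dots,\tau_p$ in the open upper half-plane such that each $F(\tau_l,\cdot)$ has simple roots. For a small $\varepsilon>0$, the polynomial

$$\tilde F=F+\varepsilon g^2\prod_{l=1}^p(t-\tau_l)(t-\bar\tau_l)$$

is strictly hyperbolic and coprime to $F$. Let $\tilde\mu(t)$ be its smallest root.

For real $t$ and $y<\mu(t)$ we have $\tilde F\ge F>0$, so $\tilde\mu\ge\mu$. Also, $\tilde F(t,\mu(t))$ has order $2N$. It follows that $\tilde\mu(0)=\mu(0)$. Since this root of $\tilde F(0,\cdot)$ is simple,

$$\operatorname{ord}(\tilde\mu-\mu)=2N. \tag{4.2}$$

Let $\mathcal H$ be the set of Hermitian pencils $H(t)=H_0+tH_1$ of order $n_0$ such that

$$\det(yI-H(t))=F^e\tilde F.$$

For $H\in\mathcal H$, the kernel of $yI-H(t)$ has dimension $e$ at all but finitely many real points of $C$, hence at all but finitely many points of $C$. These kernels extend to a subbundle $\mathcal V\subset C\times\mathbb C^{n_0}$ of rank $e$. For a row vector $a$ of functions on $C$, we write $a\mathcal V=0$ if $a$ vanishes on the fibers of $\mathcal V$.

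Let $\mathcal F$ be the set of those $H\in\mathcal H$ for which

$$\text{no nonzero polynomial row } r(t)\text{ of degree less than }p\text{ satisfies }r\mathcal V=0. \tag{4.3}$$

For all but finitely many real $t$, the range of $\tilde F(t,H(t))$ is the sum of the fibers of $\mathcal V$ above $t$. Thus $r\mathcal V=0$ is equivalent to $r(t)\tilde F(t,H(t))\equiv0$. Condition (4.3) therefore expresses the injectivity of a linear map that depends polynomially on $H$. Hence $\mathcal F$ is semialgebraic and relatively open in $\mathcal H$.

To move within $\mathcal H$ we use the classical dressing transformation of integrable systems; see, for example, [22].

**Lemma 4** *Let $H\in\mathcal H$, let $\tau$ be nonreal, and let $P$ be the orthogonal projector onto an invariant subspace of $H(\tau)$. Put*

$$T(t)=I+\frac{\bar\tau-\tau}{t-\bar\tau}P .$$

*Then $T(\bar t)^*=T(t)^{-1}$, and*

$$T(t)H(t)T(t)^{-1}=H(t)+(\bar\tau-\tau)(PH_1-H_1P) \tag{4.4}$$

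*is a member of $\mathcal H$.*

*Proof* With $Q=I-P$, we have $T=Q+\frac{t-\tau}{t-\bar\tau}P$. This gives the first assertion, and also

$$THT^{-1}=QHQ+PHP+\frac{t-\bar\tau}{t-\tau}QHP+\frac{t-\tau}{t-\bar\tau}PHQ.$$

Invariance means that $QH(\tau)P=0$, and taking adjoints gives $PH(\bar\tau)Q=0$. So $THT^{-1}$ is a polynomial. Expansion at infinity yields (4.4), whose right-hand side is a Hermitian pencil. □

**Lemma 5** *The set $\mathcal F$ is nonempty.*

*Proof* By Proposition 1, there are symmetric pencils $B(t)$ and $\tilde B(t)$ with characteristic polynomials $F$ and $\tilde F$. Start with

$$H=B^{\oplus e}\oplus\tilde B,$$

and let $\Pi$ be the constant projector onto the first $e$ summands. We apply Lemma 4 successively at $\tau_1,\dots,\tau_p$, conjugating both $H$ and $\Pi$. At every stage, $\Pi(\bar t)^*=\Pi(t)$, and a row $r(t)$ satisfies $r\mathcal V=0$ exactly when $r\Pi=0$. It suffices to show that each step raises the least degree of a nonzero polynomial row with this property.

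Let $\tau$ be the next point. The earlier transformations are regular and invertible at $\tau$ and $\bar\tau$. So the restrictions of $H(\tau)$ to the range and the kernel of $\Pi(\tau)$ are similar to $B(\tau)^{\oplus e}$ and $\tilde B(\tau)$, respectively.

The matrices $B(\tau)$ and $\tilde B(\tau)$ have the same simple eigenvalues. Hence there is an injective linear map from $\ker\Pi(\tau)$ to $\operatorname{range}\Pi(\tau)$ that commutes with $H(\tau)$. Its graph $Z$ is invariant under $H(\tau)$, and

$$Z\cap\ker\Pi(\tau)=\{0\},\qquad Z+\operatorname{range}\Pi(\tau)=\mathbb C^{n_0}. \tag{4.5}$$

Let $P$ be the orthogonal projector onto $Z$.

Suppose that $\hat r\ne0$ is a polynomial row with $\hat r\,T\Pi T^{-1}=0$, and put $r=\hat rT$. Then $r\Pi=0$. The only possible finite pole of $r$ is a simple pole at $\bar\tau$, with residue $z^*$ for some $z\in Z$. From $z^*\Pi(\bar\tau)=0$ we get $\Pi(\tau)z=0$, so $z=0$ by (4.5). Since $T(\infty)=I$, the row $r$ is a polynomial of the same degree as $\hat r$.

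Finally, $r(\tau)=\hat r(\tau)(I-P)$ vanishes on $Z$, and it also vanishes on the range of $\Pi(\tau)$. By (4.5), $r(\tau)=0$. Thus $r/(t-\tau)$ is a nonzero polynomial row of smaller degree that is annihilated by $\Pi$. □

We also need a bound on the degree of the dual bundle $\mathcal V^\vee$.

**Lemma 6** *For every $H\in\mathcal H$, the number $\Delta=\deg\mathcal V^\vee$ is at most $e^3/2$.*

*Proof* The bundle of left kernels of $yI-H(t)$ is obtained from $\mathcal V$ by complex conjugation, so it has degree $-\Delta$. Its annihilator $\mathcal N$ has rank $n_0-e=e^2$ and also has degree $-\Delta$.

The homogenization of $yI-H(t)$ induces a map

$$(C\times\mathbb C^{n_0})/\mathcal V\longrightarrow\mathcal N\otimes\mathcal O_C(1)$$

that is invertible at a general point. Taking determinants gives $\Delta\le-\Delta+e^2\cdot e$. □

### 4.2 A pencil for which all small subspaces are negligible

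Let $H\in\mathcal H$. For small $t>0$, let $V(t)$ be the eigenspace of $H(t)$ for $\mu(t)$. Let $v(t)$ be a unit eigenvector for the simple eigenvalue $\tilde\mu(t)$, chosen to be analytic at $0$. Call a complex space $W$ of row vectors *negligible* if

$$\max\{|av(t)|:\ a\in W,\ \|a\|\le1,\ aV(t)=0\}=o(t^N)\qquad(t\downarrow0).$$

**Proposition 2** *If $867d<e$, then there is $H\in\mathcal F$ for which every subspace of dimension at most $d$ is negligible.*

In the proof, a subspace that is not negligible yields a line bundle of large degree. We then show that such a bundle cannot persist under all dressing transformations. The last step adapts the deformation count that bounds the degrees of subbundles of a general vector bundle; compare [16].

*Proof* Suppose that every $H\in\mathcal F$ has a subspace of dimension at most $d$ that is not negligible.

*Step 1: A smooth choice of such subspaces.* Given $H$, take such a subspace of least dimension $\delta$. Represent it by a $\delta\times n_0$ matrix $W$ with independent rows. The rows $\xi$ with $\xi W\mathcal V=0$ define a subbundle $\mathcal K$ of the trivial bundle of rank $\delta$.

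Let $\xi_1(t),\dots,\xi_l(t)$ be a frame of $\mathcal K$ near $o$. For small $t>0$, the rows $\xi_i(t)W$ are a basis of the vectors in our subspace that annihilate $V(t)$. They remain independent at $t=0$. Since the subspace is not negligible, one of the analytic functions $\phi_i=\xi_iWv$ has order at most $N$. Let $\phi_1$ have the least order.

We claim that $l=1$. Otherwise, subtract an analytic multiple of $\xi_1$ from $\xi_2$ so that $\phi_2=0$. Choose a coordinate functional $\lambda$ with $\lambda(\xi_2(0))\ne0$. The bounded row

$$\hat\xi=\xi_1-\frac{\lambda(\xi_1)}{\lambda(\xi_2)}\,\xi_2$$

lies in the fixed hyperplane $\ker\lambda$ and satisfies $\hat\xi Wv=\phi_1$. So $(\ker\lambda)W$ is not negligible, contrary to the choice of $\delta$.

Thus $\mathcal K$ is a line bundle. Choose $\xi\in\mathcal P_j^{\,\delta}$, not identically zero on $C$, with $\xi W\mathcal V=0$ and with $j$ as small as possible. Cramer's rule, applied first to $yI-H(t)$ and then to the equations for $\xi$, bounds $j$ in terms of $n_0$ alone.

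All the conditions on $(\delta,W,j,\xi)$ are first-order conditions over the reals. We may therefore choose these objects semialgebraically in $H$. Stratify the nonempty set $\mathcal F$ accordingly, take a stratum of largest dimension, and remove the closures of the other strata. This leaves a nonempty manifold $\mathcal U$, relatively open in $\mathcal H$, on which $\delta,j$ are constant and $W,\xi$ are smooth. Fix $H\in\mathcal U$.

*Step 2: The degree of $\mathcal K$.* We first show that $j\ge p$. Write $a=\xi W=\sum_ia_i(t)y^i$. Polynomial division gives

$$a=u(t,y)\,(yI-H(t))+r(t),\qquad r(t)=\sum_ia_i(t)H(t)^i.$$

Here $\deg r\le j$ and $r\mathcal V=0$.

If $j<p$, then $r=0$ by (4.3). Along the branch $y=\mu(t)$, the function $av=(\mu-\tilde\mu)uv$ then has order at least $2N$. On the other hand, $\xi=\psi\xi_1$ near $o$, where $\operatorname{ord}\psi\le je<N$ by Bézout's theorem and (4.1). Hence $av=\psi\phi_1$ has order less than $2N$, a contradiction. So $j\ge p$, and in particular $\delta\ge2$.

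Let $D=-\deg\mathcal K$, and let $\omega_i$ be the dimension of the restriction of $\mathcal P_i$ to $C$. For a smooth plane curve this restriction is all of $\mathcal L(iE)$, where $E$ is the divisor at infinity.

After dividing $\xi$ by one of its nonzero entries, all entries have poles bounded by a single effective divisor $Z$ of degree $D$. If $\omega_{j-1}>D$, then $\mathcal L((j-1)E-Z)$ contains a nonzero function. Multiplication by it gives a nonzero polynomial section of $\mathcal K$ of degree at most $j-1$, contrary to the choice of $j$. Thus $\omega_{j-1}\le D$.

We have $\omega_{p-1}=p(p+1)/2$ and $\mathcal P_j=\mathcal P_{j-1}+t\mathcal P_{j-1}+y\mathcal P_{j-1}$. Therefore

$$D\ge\frac{p^2}2=\frac{e^2}{288},\qquad \omega_j\le3D. \tag{4.6}$$

*Step 3: Differentiation.* Let $\mathcal G\subset C\times\mathbb C^\delta$ be the annihilator of $\mathcal K$. It has rank $\delta-1$ and degree $-D$. At all but finitely many points $x\in C$ we have $W\mathcal V_x=\mathcal G_x$.

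Call a real number $s$ *regular* if this equality holds at $x=(s,\mu(s))$ and if $F(s,\cdot)$ and $\tilde F(s,\cdot)$ have no common root. All but finitely many $s$ are regular.

Let $\Omega$ be the complex vector space formed by the restrictions to $\mathcal V$ of the rows

$$\xi'W+\xi W',\qquad \xi'\in\mathcal P_j^{\,\delta},\quad W'\in\mathbb C^{\delta\times n_0}.$$

By (4.6),

$$\dim\Omega\le d(3D+n_0). \tag{4.7}$$

Let $s$ be regular, let $x=(s,\mu(s))$, and let $\zeta\in\mathcal V_x$ be a unit vector. Extend $\zeta$ to a local holomorphic section of $\mathcal V$. For small real $\sigma\ne0$, apply Lemma 4 at $\tau=s+\mathrm i\sigma$ to the line spanned by $\zeta(\tau)$, and call the transformation $T_\sigma$.

By (4.4), this gives a smooth curve $H^\sigma$ in $\mathcal H$ with $H^0=H$. For small $\sigma$ the curve lies in $\mathcal U$. Away from $t=s\pm\mathrm i\sigma$, the bundle associated with $H^\sigma$ is $T_\sigma\mathcal V$, so

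$$\xi^\sigma W^\sigma T_\sigma\mathcal V=0.$$

Differentiating at $\sigma=0$, at points with $t\ne s$, we obtain

$$(\dot\xi W+\xi\dot W)\big|_{\mathcal V}=2\mathrm i\,\frac{\xi W\zeta\zeta^*}{t-s}\Big|_{\mathcal V}.$$

Identify $\operatorname{End}(\mathcal V_x)$ with the matrices that map into $\mathcal V_x$ and vanish on its orthogonal complement. The matrices $\zeta\zeta^*$ span this space over $\mathbb C$. Hence

$$\frac{\xi WX}{t-s}\Big|_{\mathcal V}\in\Omega\qquad\text{for all }X\in\operatorname{End}(\mathcal V_x). \tag{4.8}$$

*Step 4: A dimension count.* Take distinct regular numbers $s_1,\dots,s_M$, and put $x_l=(s_l,\mu(s_l))$. Let $\mathcal Y$ be the space of rational homomorphisms from $\mathcal V$ to $C\times\mathbb C^\delta$ of the form

$$Y=\sum_{l=1}^M\frac{WX_l}{t-s_l}\Big|_{\mathcal V},\qquad X_l\in\operatorname{End}(\mathcal V_{x_l}).$$

The function $1/(t-s_l)$ has simple poles at the $e$ points above $s_l$ and no other poles on $C$. The fibers of $\mathcal V$ at these points are eigenspaces of the Hermitian matrix $H(s_l)$, so they are mutually orthogonal. Thus $X_l$ vanishes on all of them except $\mathcal V_{x_l}$.

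It follows that $Y$ has at most simple poles at $x_1,\dots,x_M$ and no others. Its residues can be prescribed arbitrarily in the spaces $\operatorname{Hom}(\mathcal V_{x_l},\mathcal G_{x_l})$. Therefore

$$\dim\mathcal Y\ge Me(\delta-1).$$

By (4.8), the linear map $Y\mapsto\xi Y$ sends $\mathcal Y$ into $\Omega$. Its kernel consists of sections of $\mathcal V^\vee\otimes\mathcal G$ with poles bounded by $x_1+\dots+x_M$. This bundle has rank $e(\delta-1)$ and degree $(\delta-1)\Delta-eD$. The genus of $C$ is $1+e(e-3)/2$. For large $M$, Riemann–Roch shows that the space of all such sections has dimension

$$Me(\delta-1)+(\delta-1)\Delta-eD-(\delta-1)\frac{e^2(e-3)}2 .$$

Subtracting and using Lemma 6, we obtain

$$\dim\Omega\ge eD-(\delta-1)\Big(\Delta-\frac{e^2(e-3)}2\Big)\ge eD-\frac32de^2 .$$

Together with (4.7) and (4.6), this gives

$$eD\le d\Big(3D+e^2+e+\frac32e^2\Big)\le3d(D+e^2)\le867\,dD.$$

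This contradicts $867d<e$. □

### 4.3 Application to regularized total least squares

**Theorem 2** *For every $n$ there is an RTLS model $\mathcal M$ in $n$ variables, with $L$ nonsingular and $\rho=1$, such that $\mathrm{bs}(\mathcal M)\ge\sqrt n/1300$.*

*Proof* We may assume that $\sqrt n>1300$. Choose the largest $p$ for which $2n_0=2e(e+1)\le n$. Then $2(e+13)^2>n$, so

$$e>\sqrt{n/2}-13>0.69\sqrt n,\qquad \frac e{867}>\frac{\sqrt n}{1300}.$$

Let $d$ be the largest integer below $e/867$, and take $H$ from Proposition 2. It suffices to construct a model that has no formulation of block size $d$.

Write $x=(z,x')\in\mathbb C^{n_0}\times\mathbb R^{n-2n_0}=\mathbb R^n$. Define $A_1$ and $L$ by

$$x^TA_1x=z^*H_0z+(\mu(0)+1)\|x'\|^2+\theta\|x\|^2,\qquad \|Lx\|^2=z^*H_1z+\theta\|x\|^2,$$

where $\theta$ is large enough for both forms to be positive definite. Let $f_2(x)=\|x\|^2+1$ and $\rho=1$.

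For $\beta=t$ and $\alpha=\mu(t)+\theta(1+t)$, we have

$$x^T(A_1-\alpha I+\beta L^TL)x=z^*(H(t)-\mu(t)I)z+(\mu(0)+1-\mu(t))\|x'\|^2. \tag{4.9}$$

This form is positive semidefinite for small $t>0$.

Suppose that a formulation of block size $d$ exists. Choose $x_0=(z_0,x_0')$ as in Lemma 2 such that the row $\ell=z_0^*(H_1+\theta I)$ does not vanish on $\mathcal V_o$. This is possible because the last condition defines a nonempty open subset of $\Sigma$.

If $\ell h=0$, then both $(h,0)$ and $(\mathrm ih,0)$ are tangent to $\Sigma$ at $x_0$. Every real linear functional on $\mathbb C^{n_0}$ has the form $h\mapsto\operatorname{Re}(ah)$. Adding the identities (2.2) for these two tangent vectors gives

$$2h^*(H(t)-\mu(t)I)h=\sum_l|a_lh|^2\qquad(\ell h=0). \tag{4.10}$$

The rows $a_l$ depend on $t$, but they lie in finitely many fixed complex subspaces $W_i$ of dimension at most $d-1$.

For small $t$, choose $\zeta(t)\in V(t)$ with $\ell\zeta=1$, and put $\hat a_l=a_l-(a_l\zeta)\ell$. For arbitrary $h$, apply (4.10) to $h-\zeta\,\ell h$. Since $(H-\mu I)\zeta=0$, this yields

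$$2(H(t)-\mu(t)I)=\sum_l\hat a_l^*\hat a_l .$$

Hence $\hat a_lV(t)=0$ for every $l$, and taking traces gives $\sum_l\|\hat a_l\|^2=O(1)$.

The rows $\hat a_l$ lie in the finitely many subspaces $W_i+\mathbb C\ell$. These have dimension at most $d$, so they are negligible. Therefore

$$2(\tilde\mu(t)-\mu(t))=\sum_l|\hat a_lv(t)|^2=o(t^{2N}),$$

which contradicts (4.2). □

The bound persists when exactness is required only for numerators that actually occur in RTLS. For the model of Theorem 2, write $A_1=A^TA$ with $A\in\mathbb R^{(n+1)\times n}$.

**Corollary 1** *Suppose that LMIs of order at most $d$, where $d\ge2$, satisfy the identity in Definition 1 for this model and for all pairs $(b,c)=(-A^Ty,\|y\|^2)$, $y\in\mathbb R^{n+1}$. Then $d\ge\sqrt n/1300$.*

*Proof* These pairs are exactly those with $c\ge b^TA_1^{-1}b$, that is, those for which $f_1\ge0$ on $\mathbb R^n$. Append this inequality to the system, using blocks of order two. Then $f_1(x)-\alpha f_2(x)\ge0$ on the solution set for every $x\in\Sigma$, so (2.3) still holds.

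The rest of the proof of Lemma 2 needs exactness only for the numerators defined by (2.4). With the parameters in (4.9), these satisfy

$$f_1(x)\ge\alpha(\|x\|^2+1)-t\|Lx\|^2.$$

The right-hand side is nonnegative for small $t$, because $\alpha\to\mu(0)+\theta=\lambda_{\min}(A_1)>0$. So the proof of Theorem 2 applies unchanged. □

## A Appendix

We prove the interpolation statement used in Case 2 of Lemma 3. It is an instance of a known principle: a finite plane scheme that fails to impose independent conditions in high degree has a large part on a curve of low degree; see [8]. We give a direct proof with the constants we need.

We use one standard fact about complete intersections. If two coprime polynomials in two variables have positive degrees $d_1$ and $d_2$, then every polynomial is congruent, modulo the ideal they generate, to one of degree at most $d_1+d_2-2$.

**Lemma A** *In Case 2 of Lemma 3, the space $\mathcal P_q$ maps onto $\mathcal R/t^m\mathcal R$ for $q=\lfloor4\nu\rfloor-2$.*

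*Proof* Otherwise there is $m'$ with $2\le m'\le m$ such that no member of $\mathcal P_q$ has order exactly $m'-1$. Let $\mathcal I$ be the ideal of polynomials of order at least $m'$. Let $\varphi$ be a nonzero member of $\mathcal I$ of least degree $s$. Since $F\in\mathcal I$, we have $1\le s\le e$.

If $s\ge2$, the nonzero members of $\mathcal P_{s-1}$ have $s(s+1)/2$ distinct orders, all below $m'$. One of these orders is at least $(s-1)(s+2)/2$, so (3.1) gives $s\le2\nu-2$. In all cases,

$$s\le2\nu-1<e.$$

Applying (3.1) to $\varphi$ now gives

$$m'\le\nu s. \tag{A.1}$$

Put $i=q-s$. Then $i\ge s$. Let $\chi$ be the greatest common divisor of the polynomials in $\mathcal I\cap\mathcal P_i$. A general member $\psi$ of this space satisfies $\gcd(\varphi,\psi)=\chi$.

Suppose that $\omega=\operatorname{ord}\chi<m'$. The coprime polynomials $\varphi/\chi$ and $\psi/\chi$ have order at least $m'-\omega\ge1$, so they are nonconstant. Modulo these two polynomials, $t^{m'-1-\omega}$ is congruent to a polynomial $r$ of degree at most $s+i-2\deg\chi-2$. Then $\chi r\in\mathcal P_q$ has order exactly $m'-1$, a contradiction.

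Thus $\chi\in\mathcal I$. By the choice of $s$, the polynomial $\chi$ is a scalar multiple of $\varphi$. So $\mathcal I\cap\mathcal P_i=\varphi\,\mathcal P_{i-s}$, and

$$m'\ge\dim\mathcal P_i-\dim\mathcal P_{i-s}=s\Big(q-\frac32(s-1)\Big).$$

By (A.1), $q\le\nu+\frac32(s-1)\le4\nu-3$. This contradicts the definition of $q$. □
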